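# An Arcsine Law for the Temporal Stability of Human Activity Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adequacy of a period of GPS tracking is often judged by the last crossing time (LCT), the last day on which the cumulative activity space differed from its final version. We determine what this statistic says about the true activity space. For a study of $n$ independent days, we prove that $(2/\pi)\arcsin\sqrt{\mathrm{LCT}/n}$ is an asymptotically valid $p$-value for the claim that the reported activity space is inaccurate, and that it is exact in the worst case. The result is uniform over the number of polygons and road segments and over the distribution of daily time use. It follows from a general theorem on claims selected from data by arbitrary order-invariant rules. We also show that certification with error probability $\alpha$ from cumulative activity spaces can lengthen a study by an unavoidable factor of order $\alpha^{-2}$. A stopping rule based on disjoint blocks of days reduces this to the optimal order $\log(1/\alpha)$.

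## 1. Introduction

This article is concerned with how long a person must be tracked before an estimate of their activity space can be trusted. An activity space is the smallest collection of places or roads that accounts for a given share of a person's time. Each additional day of GPS tracking costs money, effort and privacy, so investigators need to know when they have enough days.

Existing answers rely on stability. Zenk et al. (2018) recommended about two weeks of tracking on empirical grounds. Dong, Chen and Dobra (2021) formalized stability through the LCT. They reported a mean LCT of about 18 weeks for grid-based activity spaces, in a study whose average follow-up was about 55 weeks. Wu, Chen and Dobra (2026a) extended the LCT to the polygons and road segments of a GIS map, and proposed it as a guide to when an activity space is reliable. That paper and its sequel (Wu, Chen and Dobra, 2026b) bound the error of estimated time-use proportions. To our knowledge, no existing result bounds the probability that an activity space has a small LCT and is nevertheless wrong.

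Two features make such a bound difficult. The LCT compares an estimate with earlier versions of itself, so all the estimates may share the same error. Moreover, a road network can have many more segments than there are days, and segments on a common route are strongly dependent. Union bounds and multivariate normal approximations are then unavailable.

We show that the worst-case error probability has an exact limit. If an activity space is accepted when its LCT is at most $\rho n$, the largest probability of accepting an inaccurate one converges to

$$\frac2\pi\arcsin\sqrt\rho .$$

The number of entities carries no penalty: an arbitrarily complex map is no worse than a map with three competing places. The inaccuracies covered go down to any order larger than $1/n$, far below the usual sampling error $n^{-1/2}$.

The arcsine distribution is classical for the last zero of one Brownian motion (Lévy, 1939). Hjort and Fenstad (1992) derived limit laws for the last time an estimator is far from its target, a time that cannot be observed. Stability selection (Meinshausen and Bühlmann, 2010) and sample splitting (Kim and Ramdas, 2025) give guarantees in high dimensions, but do not calibrate the LCT. Our proof starts from the Gaussian inequalities of Ehrhard (1983) and Borell (1985). The standard transfer of Borell's inequality to non-Gaussian data requires every observation to have low influence (Mossel, O'Donnell and Oleszkiewicz, 2010), whereas a single day can change an activity space. We use a network flow to turn the Gaussian inequality into a form that needs normal approximation for only one selected contrast at a time.

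Section 2 sets out the framework. Section 3 presents the arcsine law and the general theorem behind it. Section 4 studies the length of a GPS study, and Section 5 discusses open questions. The proofs are in the Supplementary Material.

## 2. Modeling framework

### 2.1. Daily profiles and activity spaces

Let $\mathcal E$ be a finite set of entities, which may be polygons, road segments, or both. Let $Y_{i,e}$ be the proportion of day $i$ attributed to $e$, for example by summing the time weights of the GPS records assigned to $e$. For a vector $y\in[0,\infty)^{\mathcal E}$, write $y(B)=\sum_{e\in B}y_e$ and $|y|=y(\mathcal E)$.

**Assumption 2.1.** The daily profiles $Y_1,Y_2,\dots$ are i.i.d. They satisfy $|Y_i|\le1$ and $0\le Y_{i,e}\le\kappa$ for all $e$, and their mean $T$ is nonzero.

The value $\kappa=1$ is always admissible. Smaller values, natural for road segments, strengthen the conclusions. None of our procedures uses $\kappa$, and the dependence within a day is unrestricted. The target $T$ is the mean recorded profile. Its difference from latent time use, caused by GPS error and sampling gaps, is studied by Wu, Chen and Dobra (2026a).

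Fix a level $\gamma\in(0,1)$. Rank the entities by decreasing $y_e$, breaking ties by a fixed order. The activity space $\mathcal{AS}(y)$ is the shortest initial segment $B$ with $y(B)\ge\gamma|y|$. For all $b\in B$ and $a\notin B$, it satisfies

$$y_b\ge y_a,\qquad y(B)\ge\gamma|y|,\qquad y(B\setminus\{b\})<\gamma|y|. \tag{2.1}$$

The true activity space is $A=\mathcal{AS}(T)$. Its estimate after $j$ days is $\widehat A_j=\mathcal{AS}(\bar Y_j)$, where $\bar Y_j=j^{-1}\sum_{i\le j}Y_i$. For a tolerance $\xi\in[0,1/2]$, the last crossing time is

$$\mathrm{LCT}_n=\max\{j\le n:\ |\widehat A_j\triangle\widehat A_n|>\xi|\widehat A_n|\},\qquad \max\emptyset=0 .$$

### 2.2. Inaccurate activity spaces

We call a set inaccurate when it violates one of the three requirements in (2.1), with $y=T$, by a stated margin. Let $s(B)=\lceil\xi|B|\rceil$.

**Definition 2.1.** A set $B$, with $s=s(B)$, is *$(\omega,n)$-inaccurate* if at least one of the following holds.

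- **(a) Misranking.** For some $\lambda$, more than $\omega s$ entities in $B$ have $T_e\le\lambda$, and more than $\omega s$ entities outside $B$ have $T_e\ge\lambda+\omega\kappa/n$.
- **(b) Insufficient coverage.** $T(B)\le\gamma|T|-\omega(1/n+s\kappa)$.
- **(c) Excess coverage.** $T(B\setminus\{b\})\ge\gamma|T|+\omega(1/n+s\kappa)$ for some $b\in B$.

When $\xi=0$, we have $s=0$, and a single violation of size $\omega/n$ makes $B$ inaccurate. Suppose in addition that $T$ has distinct entries and that no set has mass exactly $\gamma|T|$. Then, once $\omega/n$ is small enough, "inaccurate" simply means $B\ne A$. When $\xi>0$, the definition tolerates a number of misranked entities proportional to the number of changes tolerated by the LCT.

## 3. The arcsine law

### 3.1. Calibration of the last crossing time

Define

$$\widehat p_n=\frac2\pi\arcsin\sqrt{\mathrm{LCT}_n/n}.$$

**Theorem 3.1.** *Let $\omega_n\to\infty$, arbitrarily slowly. For every $\alpha\in(0,1)$,*

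$$\limsup_{n\to\infty}\ \sup\ \mathsf P\bigl\{\widehat p_n\le\alpha\ \text{ and }\ \widehat A_n\text{ is }(\omega_n,n)\text{-inaccurate}\bigr\}\le\alpha .$$

*The supremum is over all finite sets $\mathcal E$, all $\kappa$, all distributions satisfying Assumption 2.1, and all $\xi\in[0,1/2]$. If also $\omega_n=o(\sqrt n)$, the supremum converges to $\alpha$.*

The theorem bounds the joint probability of accepting an activity space and being wrong. The map and the distribution may change with $n$. The calibration requires no variance estimate, resampling or multiplicity correction.

| $\mathrm{LCT}_n/n$ | $1/2$ | $1/3$ | $1/10$ | $1/41$ | $1/162$ |
|---|---|---|---|---|---|
| $\widehat p_n$ | 0.50 | 0.39 | 0.20 | 0.10 | 0.05 |

Stability is therefore valid evidence, but the evidence accumulates slowly. Requiring no change during the second half of a study has worst-case error probability one half. The 5% level requires a study about 162 times as long as its LCT. By the second part of the theorem, no better universal calibration exists.

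### 3.2. General selection rules

Theorem 3.1 rests on a result that does not involve maps. Fix $k\ge1$ and $0<t_0<\dots<t_k=1$, and put $j_i=\lceil t_in\rceil$. Let $X_1,\dots,X_n$ be i.i.d. in any measurable space, and let $\mathcal H$ be a finite family of measurable functions with values in $[-1,1]$. For $f\in\mathcal H$, write

$$S_j(f)=\sum_{l\le j}\{f(X_l)-\mathsf Ef(X_1)\}.$$

At checkpoint $i$, an arbitrary rule selects $\widehat h_i\in\mathcal H$. We require only that $\widehat h_i$ be a measurable, permutation-invariant function of $X_1,\dots,X_{j_i}$. The distribution, the family and the rules may all depend on $n$. Put

$$r=1+n\max_i\|\widehat h_i-\widehat h_k\|_\infty ,$$

so that $r=1$ when the selections agree. Let $W$ be a standard Brownian motion.

**Theorem 3.2.** *If $\omega_n\to\infty$, then*

$$\limsup_{n\to\infty}\mathsf P\{S_{j_i}(\widehat h_k)\ge\omega_nr\text{ for all }i\}\le2\,\mathsf P\{W_{t_i}\ge0\text{ for all }i\}.$$

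The right side is the limiting probability that one nondegenerate centered random walk has the same sign at all checkpoints. Searching through an enormous family thus produces persistent overestimation no more often than choosing between one function and its negative. As the checkpoints increase to a dense subset of $(\rho,1]$, Lévy's arcsine law gives

$$2\,\mathsf P\{W_{t_i}\ge0\text{ for all }i\}\ \downarrow\ \frac2\pi\arcsin\sqrt\rho . \tag{3.1}$$

**Corollary 3.1.** *Let $\widehat\vartheta_j$ minimize the empirical mean of a $[0,1]$-valued loss $\ell$ over the first $j$ observations, with fixed tie-breaking. The candidate set is finite and may grow arbitrarily fast with $n$. Fix $\rho\in(0,1)$ and let $\omega_n\to\infty$. The probability that $\widehat\vartheta_j$ is constant for $\rho n<j\le n$ and has excess risk at least $\omega_n/n$ has upper limit at most $(2/\pi)\arcsin\sqrt\rho$.*

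*Proof.* Let $\vartheta^*$ minimize the risk. Take $\widehat h_i=\ell(\vartheta^*,\cdot)-\ell(\widehat\vartheta_{j_i},\cdot)$, with $t_0>\rho$. On the stated event, $r=1$ and $S_{j_i}(\widehat h_k)\ge\rho\omega_n$. Apply Theorem 3.2 and (3.1). ∎

### 3.3. Understanding the worst case

**Example.** Put $w=\min(\gamma,1-\gamma)/4$, and let $\epsilon_i\in\{-1,1\}$ be i.i.d. with mean $\mu$. On day $i$, an individual spends

- $\gamma-w/2$ at home, denoted by $o$;
- $w+w\epsilon_i/2$ in $a$ and $w-w\epsilon_i/2$ in $b$;
- a constant $x\in[0,3w/2]$ in $c$.

The remaining time is divided evenly among $\lceil2/w\rceil$ other entities. Every $\widehat A_j$ consists of $o$ and whichever of $a,b,c$ currently leads. We take $\kappa=1$ and $\xi=0$.

The worst case of Theorem 3.1 occurs at $\mu=0$ and $x=w+\omega_n/n$. The true activity space is then $\{o,c\}$, but the estimate makes long excursions to $\{o,a\}$ and $\{o,b\}$. The LCT is of order $n$, although the individual's behavior never changes in distribution.

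The condition $\omega_n\to\infty$ is necessary. Modify the example by taking $\epsilon_i\equiv0$ and $x=w$, with ties favoring $a$. Replace each day, with probability $\omega/n$, by a day spent entirely in $c$. For fixed $\omega$, no replacement occurs with probability tending to $e^{-\omega}$. In that case $\widehat p_n=0$ and $\widehat A_n$ is $(\omega,n)$-inaccurate.

When $\xi>0$, the coverage margin cannot simply be reduced to $\omega/n$. Suppose each day assigns $1-\gamma/2$ evenly to $K$ fixed entities, and $\gamma/2$ to one of $M$ other entities chosen uniformly. For large $K$, each $\widehat A_j$ with $j\le n$ consists of the random entities visited so far and the same $\lceil K\gamma/(2-\gamma)\rceil$ fixed entities. These sets differ in at most $n$ elements, so $\mathrm{LCT}_n=0$ once $K$ is large. Yet $T(\widehat A_n)\le\gamma/2+1/K+n/M$. A tolerance that counts entities can therefore conceal the loss of almost half the nominal coverage.

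## 4. The length of a GPS study

We now allow the investigator to choose when to stop. Fix an integer $D_0$, which sets the required resolution. Call a stopping and reporting rule *$\alpha$-valid* if, under every distribution satisfying Assumption 2.1, it reports a $(4,D_0)$-inaccurate set with probability at most $\alpha$.

Our benchmark is the duration that could be prescribed if the distribution were known. Let $N^*$ be the least integer such that

$$\mathsf P\{|\widehat A_j\triangle A|\le\xi|A|/3\}\ge11/12\quad\text{for all }j\ge N^*,$$

with $N^*=\infty$ if there is none.

The following *block rule* adapts the confidence amplification of Nemirovsky and Yudin (1983) and the median-bias argument of Kuchibhotla, Balakrishnan and Wasserman (2024). At stage $i=0,1,\dots$, put

$$D_i=2^iD_0,\qquad R_i=\lceil72\log\{4(i+1)^2/\alpha\}\rceil .$$

Split the first $R_iD_i$ days into $R_i$ blocks of $D_i$ days, and compute the activity space of each block. Stop and report one of these spaces, $B$, if at least $5R_i/6$ of them differ from $B$ in at most $\xi|B|$ entities.

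**Theorem 4.1.** *For $\alpha\le1/16$, the block rule is $\alpha$-valid. If $N=\max(N^*,D_0)$ is finite, then with probability at least $1-\alpha$ the number of days it uses is at most*

$$2N\left\lceil72\log\frac{4\{\log_2(4N/D_0)\}^2}{\alpha}\right\rceil .$$

The next theorem shows that this dependence on $\alpha$ is optimal. It also shows that the slow calibration in Section 3 cannot be repaired by a different summary of the cumulative activity spaces.

**Theorem 4.2.** *Let $\xi=0$, $\kappa=1$, $\alpha\le1/16$ and $D_0\ge4/(w\alpha)^2$. There is a distribution with $N^*\le D_0$ that has the following property. If an $\alpha$-valid rule reports its true activity space within $n$ days with probability at least $1/2$, then*

$$n\ge\frac{D_0}{60}\log\frac1\alpha .$$

*If the rule uses the data only through the level-$\gamma$ spaces $\widehat A_1,\widehat A_2,\dots$, then*

$$n\ge\frac{D_0}{4500\,\alpha^2}.$$

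Both theorems hold in finite samples. We have not optimized their constants.

## 5. Conclusion and future research directions

The last crossing time has an exact worst-case calibration that does not depend on the complexity of the map. An observed LCT should not be read as a sufficient tracking period, since the evidence it provides depends on its ratio to the length of the study. When a small error probability is required, comparing disjoint blocks of days is exponentially more efficient in $\log(1/\alpha)$ than monitoring cumulative estimates.

Several questions remain. Theorem 3.1 is uniform but asymptotic, and we have not proved a rate of convergence, which would matter for studies lasting a few weeks. For $\xi>0$, it controls the error only up to the slowly growing factor $\omega_n$, so it is informative mainly for small tolerances. Finally, a weekly routine can be handled by taking weeks as the independent periods, but general serial dependence requires a replacement for our permutation argument.

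---

# SUPPLEMENTARY MATERIAL

## Appendix A. Two Gaussian lemmas

Let $U_i=W_{t_i}/\sqrt{t_i}$, $U=(U_0,\dots,U_k)$ and $p_0=\mathsf P\{U_i\ge0\text{ for all }i\}$. Let $\Phi$ be the standard normal distribution function. We use two known inequalities.

**Borell's inequality** (Borell, 1985; see Neeman, 2014, for this form). If the Borel sets $C_i$ satisfy $\mathsf P(U_i\in C_i)=\Phi(-b_i)$, then

$$\mathsf P\{U_i\in C_i\text{ for all }i\}\le\mathsf P\{U_i\ge b_i\text{ for all }i\}.$$

**Ehrhard's inequality** (Ehrhard, 1983). For closed convex sets $K,K'$ and $\lambda\in[0,1]$,

$$\Phi^{-1}\bigl(\mathsf P\{U\in\lambda K+(1-\lambda)K'\}\bigr)\ge\lambda\Phi^{-1}\bigl(\mathsf P\{U\in K\}\bigr)+(1-\lambda)\Phi^{-1}\bigl(\mathsf P\{U\in K'\}\bigr).$$

**Lemma A.1.** *There is a probability vector $(\nu_0,\dots,\nu_k)$ such that, for all Borel sets $C_i\subseteq[0,\infty)$,*

$$\mathsf P\{U_i\in C_i\text{ for all }i\}\le2p_0\sum_i\nu_i\,\mathsf P(U_i\in C_i).$$

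*Proof.* Put $G(b)=\Phi^{-1}(\mathsf P\{U_i\ge b_i\text{ for all }i\})$. This function is smooth and strictly decreasing in each coordinate. It is concave by Ehrhard's inequality, applied to translated orthants. Write $\nabla G(0)=-\beta\nu$, where $\nu$ is a probability vector. With $z_0=\Phi^{-1}(p_0)\le0$, concavity gives

$$G(b)\le z_0-\beta\langle\nu,b\rangle .$$

A union bound gives $G(-x,\dots,-x)\ge\Phi^{-1}\{1-(k+1)\Phi(-x)\}$. The right side is asymptotic to $x$ as $x\to\infty$, so $\beta\ge1$.

We may assume that each $C_i$ has positive probability. The corresponding $b_i$ in Borell's inequality are nonnegative. With $y=\langle\nu,b\rangle\ge0$,

$$\mathsf P\{U_i\in C_i\text{ for all }i\}\le\Phi(z_0-y)\le2p_0\Phi(-y)\le2p_0\sum_i\nu_i\Phi(-b_i).$$

The second step holds because $\Phi$ is log-concave, so $\Phi(z-y)/\Phi(z)$ is nondecreasing in $z$. The third holds because $y\mapsto\Phi(-y)$ is convex on $[0,\infty)$. ∎

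The next lemma assigns each nonnegative path to a randomly chosen checkpoint. The probability of being assigned to a checkpoint is bounded uniformly over the value of the path there. This uniformity is what allows the value to be selected from the data.

**Lemma A.2.** *For all $R,\varepsilon>0$, there are continuous, compactly supported functions $\theta_i:\mathbb R^{k+1}\to[0,1]$ such that $\sum_i\theta_i=1$ on $[0,R]^{k+1}$ and*

$$\sum_i\sup_x\mathsf E\{\theta_i(U)\mid U_i=x\}\le2p_0+\varepsilon .$$

*Proof.* Partition $[0,R+1)$ into intervals of equal length $\delta<1$. Form a bipartite network as follows. Each product $J=J_0\times\dots\times J_k$ of these intervals is a source with supply $\mathsf P(U\in J)$. Each pair $(i,I)$ of an index and an interval is a sink with capacity $2p_0\nu_i\mathsf P(U_i\in I)$. Join $J$ to $(i,J_i)$ for every $i$.

Take any set of sources, and let $C_i$ be the union of their $i$th sides. Their total supply is at most $\mathsf P\{U_i\in C_i\text{ for all }i\}$. By Lemma A.1, this is at most the total capacity of the adjacent sinks. By the supply–demand theorem (Gale, 1957), this condition guarantees that all supply can be shipped.

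On $J$, let $\theta_i^0$ be the fraction of its supply shipped to $(i,J_i)$. Set $\theta_i^0=0$ outside $[0,R+1)^{k+1}$. Then $\sum_i\theta_i^0=1$ on that cube, and for every interval $I$ of the partition,

$$\mathsf E\{\theta_i^0(U)\mid U_i\in I\}\le2p_0\nu_i . \tag{A.1}$$

Define $\theta_i(u)=\int_{[0,1]^{k+1}}\theta_i^0(u+\delta z)\,dz$. These functions are continuous and compactly supported, and they sum to one on $[0,R]^{k+1}$.

Fix $x$ and $z$. If $x+\delta z_i\notin[0,R+1)$, then $\theta_i^0(U+\delta z)=0$ when $U_i=x$. Otherwise, let $I$ be the interval containing $x+\delta z_i$, and take $x'\in I$. Given $U_i$, the other coordinates of $U$ are Gaussian, with mean linear in $U_i$ and a fixed nonsingular covariance. Shifting their mean by $O(\delta)$ changes their law by $O(\delta)$ in total variation. Since $\theta_i^0$ depends on coordinate $i$ only through its interval,

$$\mathsf E\{\theta_i^0(U+\delta z)\mid U_i=x\}\le\mathsf E\{\theta_i^0(U)\mid U_i=x'\}+C\delta ,$$

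where $C$ depends only on the checkpoints. Average over $x'$ using (A.1), and then over $z$. This gives $\mathsf E\{\theta_i(U)\mid U_i=x\}\le2p_0\nu_i+C\delta$. Taking $\delta$ small completes the proof. ∎

## Appendix B. Proof of Theorem 3.2

Replacing each $f$ by $\{f-\mathsf Ef(X_1)\}/2$ halves $S_j$ and does not increase $r$. After halving $\omega_n$, we may therefore assume that every $f$ is centered and bounded by one. Let $F$ be the event in the theorem, and put $\tau_i=j_i/n$. For $J\subseteq\{1,\dots,n\}$, define

$$S_J(f)=\sum_{l\in J}f(X_l),\qquad V_J(f)=\Bigl\{\sum_{l\in J}f(X_l)^2\Bigr\}^{1/2},\qquad\sigma(f)=\{n\mathsf Ef(X_1)^2\}^{1/2}.$$

A subscript $j$ means $J=\{1,\dots,j\}$. Write $g=\widehat h_0$ and $h=\widehat h_k$. Each of the three quantities changes by at most $r$ when $\widehat h_i$ is replaced by $h$. For random $b_n$, we write $a_n=O_p(b_n)$ if $\lim_{C\to\infty}\limsup_n\mathsf P(|a_n|>Cb_n)=0$.

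**Step (I): a stable selection has the correct scale.** Let $I=\{j_0+1,\dots,n\}$. The observations indexed by $I$ are independent of $g$. Given $g$, both $S_I(g)$ and $V_I(g)^2$ have variance at most $\sigma(g)^2$. Chebyshev's inequality and the bound $|x-y|\le|x^2-y^2|/y$, for $x\ge0$ and $y>0$, give

$$S_I(g)=O_p(\sigma(g)),\qquad V_I(g)=\sqrt{1-\tau_0}\,\sigma(g)+O_p(1). \tag{B.1}$$

These statements are trivial when $\sigma(g)=0$.

Next condition on the unordered sample of all $n$ observations. This fixes $h$, and the order of the observations is uniformly random. Under sampling without replacement, $S_J(h)$ and $V_J(h)^2$ have variance at most $V_n(h)^2$. Thus, for $J=I$ and for $J=\{1,\dots,j_i\}$,

$$S_J(h)=\frac{|J|}nS_n(h)+O_p(V_n(h)),\qquad V_J(h)=\sqrt{\frac{|J|}n}\,V_n(h)+O_p(1). \tag{B.2}$$

Comparing (B.1) with (B.2) for $J=I$ yields $V_n(h)=\sigma(h)+O_p(r)$, and then $S_n(h)=O_p(\sigma(h)+r)$. A second use of (B.2) gives, for every $i$,

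$$S_{j_i}(h)=O_p(\sigma(h)+r),\qquad V_{j_i}(\widehat h_i)=\sqrt{\tau_i}\,\sigma(\widehat h_i)+O_p(r). \tag{B.3}$$

**Step (II): assignment to checkpoints.** Fix $\varepsilon>0$. Choose $C$ so that, for large $n$, all bounds in (B.3) hold with constant $C$ on an event $\Omega$ of probability at least $1-\varepsilon$. On $F\cap\Omega$ we have $\omega_nr\le C\{\sigma(h)+r\}$, and hence

$$1\le r\le\frac{C}{\omega_n-C}\,\sigma(h). \tag{B.4}$$

For $\sigma(f)>0$, let $U^{(n)}(f)$ be the vector with coordinates $S_{j_l}(f)/\{\sqrt{\tau_l}\sigma(f)\}$, for $l=0,\dots,k$. By (B.3) and (B.4), there are a constant $R$ and a deterministic sequence $\delta_n\to0$ such that, on $F\cap\Omega$ and for every $i$,

$$U^{(n)}(h)\in[0,R]^{k+1},\qquad\|U^{(n)}(\widehat h_i)-U^{(n)}(h)\|_\infty\le\delta_n,$$

and the following event occurs:

$$G_i=\Bigl\{\sigma(\widehat h_i)\ge\delta_n^{-1},\quad\Bigl|\frac{V_{j_i}(\widehat h_i)}{\sqrt{\tau_i}\,\sigma(\widehat h_i)}-1\Bigr|\le\delta_n,\quad|U_i^{(n)}(\widehat h_i)|\le R+1\Bigr\}.$$

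Take the functions $\theta_i$ from Lemma A.2. They are uniformly continuous and sum to one on $[0,R]^{k+1}$, so

$$\mathsf P(F)\le\varepsilon+\sum_i\mathsf E\bigl[\theta_i\{U^{(n)}(\widehat h_i)\};\,G_i\bigr]+o(1). \tag{B.5}$$

**Step (III): a conditional limit at each checkpoint.** In the $i$th term of (B.5), condition on the unordered sample of the first $j_i$ observations. This determines $f=\widehat h_i$, the event $G_i$, and $U_i^{(n)}(f)$. Consider any sequence of conditioning values in $G_i$. Along a subsequence, $U_i^{(n)}(f)$ converges to some $x$. The numbers $y_l=f(X_l)/\sigma(f)$ then satisfy

$$\max_{l\le j_i}|y_l|\to0,\qquad\sum_{l\le j_i}y_l^2\to t_i,\qquad\sum_{l\le j_i}y_l\to\sqrt{t_i}\,x,$$

and they appear in uniformly random order.

We use the permutation invariance principle (Billingsley, 1968, Theorem 24.1). It states that the partial sums of an exchangeable array converge to a Brownian bridge if the row sums tend to zero, the sums of squares tend to one, and the largest absolute terms tend to zero. Apply it after centering the $y_l$ and dividing by $\sqrt{t_i}$. The partial sums of the $y_l$ up to $j_i$ converge to a Brownian bridge from $0$ to $\sqrt{t_i}\,x$ on $[0,t_i]$.

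For $l>j_i$, the $y_l$ are conditionally i.i.d. and independent of the order of the earlier observations. They are centered, have variance $1/n$, and are bounded by $\delta_n$. By Lindeberg's theorem, their sums between checkpoints converge to independent Brownian increments.

The conditional law of $U^{(n)}(f)$ therefore converges to the law of $U$ given $U_i=x$. Since the sequence of conditioning values was arbitrary,

$$\limsup_n\mathsf E\bigl[\theta_i\{U^{(n)}(\widehat h_i)\};\,G_i\bigr]\le\sup_x\mathsf E\{\theta_i(U)\mid U_i=x\}.$$

Lemma A.2 and (B.5) give $\limsup_n\mathsf P(F)\le2p_0+2\varepsilon$. Let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 3.1

Put $\rho=\sin^2(\pi\alpha/2)$, so that $\widehat p_n\le\alpha$ is equivalent to $\mathrm{LCT}_n\le\rho n$. Write $\omega=\omega_n$. For the upper bound, it suffices to consider an arbitrary sequence of maps, distributions and tolerances. Fix checkpoints with $t_0>\rho$.

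**Step (I): a contrast for each set.** Call $(a,b)$ an *inverted pair* for $B$ if $a\notin B$, $b\in B$ and $T_a-T_b\ge\omega\kappa/n$.

Independently of the data, give the entities independent uniform marks $u_e\in(0,1)$. The mark of a pair is the larger of its two marks. Also draw an independent $\zeta$ whose logarithm is uniform on $[-\frac12\log\omega,-\frac14\log\omega]$. Define a function $h_B$ of a daily profile $y$ by the first applicable case:

1. If $B$ has an inverted pair with mark at most $\zeta/s(B)$, take the pair with the smallest mark and set $h_B(y)=(y_b-y_a)/\kappa$. Here $\zeta/0=\infty$.
2. If $T(B)<\gamma|T|$, set $h_B(y)=y(B)-\gamma|y|$.
3. Otherwise, let $b$ minimize $T_b$ over $B$, and set $h_B(y)=\gamma|y|-y(B\setminus\{b\})$.

Ties are broken by a fixed order. These functions take values in $[-1,1]$ on the set of admissible profiles. Given the marks and $\zeta$, the selections $\widehat h_i=h_{\widehat A_{j_i}}$ are permutation invariant. They depend on $T$, which is harmless because they are used only in the proof.

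**Step (II): nearby sets make compatible choices.** Condition on data for which $\mathrm{LCT}_n\le\rho n$ and $B=\widehat A_n$ is inaccurate. Write $B_i=\widehat A_{j_i}$ and $s=s(B)$. We claim that, with probability $1-o(1)$ uniformly in the data, one of two alternatives holds:

- all $B_i$ select the same inverted pair; or
- none selects a pair, and $B$ satisfies (b) or (c) of Definition 2.1.

If $s=0$, all $B_i$ equal $B$ and the claim is immediate. If $s\ge1$, then $|B_i\triangle B|\le\xi|B|\le s$. Since $\xi\le1/2$, we also have $s(B_i)/s\in[1/2,2]$. Exclude the following three events.

- Some entity of $\bigcup_i(B_i\triangle B)$ has mark at most $2\zeta/s$. This has probability at most $2k\omega^{-1/4}$.
- The smallest mark of an inverted pair for $B$ lies in $[\zeta/(2s),2\zeta/s]$. Conditioning on the marks bounds this probability by $6/\log\omega$.
- Condition (a) holds, but $B$ selects no pair. Then one of the two groups in (a) has no mark below $\zeta/s$. This has probability at most $2e^{-\sqrt\omega}$.

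Outside the first event, all $B_i$ have the same inverted pairs with mark at most $2\zeta/s$. Outside the second as well, they all select the same pair or all select none. Excluding the third proves the claim.

**Step (III): application of Theorem 3.2.** In the first alternative, $r=1$. By (2.1), $h_B(\bar Y_{j_i})\ge0$, while $h_B(T)\le-\omega/n$. Hence $S_{j_i}(h_B)\ge\rho\omega$.

In the second alternative, $|T(B_i)-T(B)|\le s\kappa$. Thus all $B_i$ fall under case 2 if (b) holds, and under case 3 if (c) holds. In either case,

$$\|h_{B_i}-h_B\|_\infty\le3s\kappa,\qquad h_B(T)\le-\omega(1/n+s\kappa),\qquad h_B(\bar Y_{j_i})\ge-2s\kappa . \tag{C.1}$$

For $s=0$, the last inequality is (2.1). For $s\ge1$, it follows from $0\le\bar Y_{j_i}(B_i)-\gamma|\bar Y_{j_i}|\le\kappa$ and $|B_i\triangle B|\le s$. Consequently $r\le1+3ns\kappa$ and $S_{j_i}(h_B)\ge\rho(\omega-2)(1+ns\kappa)$.

In both alternatives, $S_{j_i}(\widehat h_k)\ge\rho(\omega-2)r/3$ for all $i$. For each $n$, fix the map $B\mapsto h_B$, among its finitely many possible realizations, that maximizes the probability of this event. Theorem 3.2 bounds its upper limit by $2p_0$. Refining the checkpoints and using (3.1) gives the upper bound $\alpha$.

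**Step (IV): sharpness.** In the example of Section 3.3, take $\mu=0$ and $x=w+\omega/n$. Put $Z_j=\sum_{i\le j}\epsilon_i$, and suppose that $|Z_j|>2\omega/w$ for all $\rho n<j\le n$. Then $\widehat A_j$ equals $\{o,a\}$ throughout that period, or equals $\{o,b\}$ throughout. Both sets satisfy (a) with $\lambda=w$.

Since $\omega=o(\sqrt n)$, Donsker's theorem shows that the probability of this event tends to the probability that $W$ has no zero in $[\rho,1]$. That probability is $\alpha$. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

**Lemma D.1.** *If $S$ is a sum of i.i.d. variables with values in $[-1,1]$, then $\mathsf P(S-\mathsf ES\ge3)\le1/2$.*

*Proof.* Let $v=\operatorname{Var}S$. If $v\le9$, Cantelli's inequality gives the bound $v/(v+9)\le1/2$. Suppose $v>9$. The centered summands are bounded by two, and the Berry–Esseen inequality holds with constant $1/2$ (Shevtsova, 2011). The probability is therefore at most $\Phi(-3/\sqrt v)+1/\sqrt v$. This is at most $1/2$, since $\Phi(-x)\le1/2-0.34x$ on $[0,1]$. ∎

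**Proof of Theorem 4.1.** Let $B$ be a fixed $(4,D_0)$-inaccurate set, let $s=s(B)$, and let $D\ge D_0$. We first show that

$$\mathsf P\{|\widehat A_D\triangle B|\le s\}\le2/3. \tag{D.1}$$

Under (a), there are $m=4s+1$ disjoint pairs with $a\notin B$, $b\in B$ and $T_a-T_b\ge4\kappa/D$. By Lemma D.1, each has $\bar Y_{D,b}\ge\bar Y_{D,a}$ with probability at most $1/2$. The event in (D.1) forces this for at least $m-s$ pairs. Markov's inequality bounds its probability by $m/\{2(m-s)\}\le2/3$.

Under (b) or (c), use the contrast $h_B$ from case 2 or 3 of Appendix C. As in (C.1), the event implies $h_B(\bar Y_D)\ge-2s\kappa$, whereas $h_B(T)\le-4/D-4s\kappa$. Lemma D.1 bounds its probability by $1/2$.

Now consider a stage with $R=R_i$ blocks, noting that $R\ge299$. Condition on one block, and suppose that its space is inaccurate. Reporting it requires agreement from at least $5R/6-1$ other blocks. By (D.1), this exceeds the expected number by at least $R/7$. Hoeffding's inequality and a union bound show that the stage reports an inaccurate set with probability at most

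$$Re^{-2R/49}\le e^{-R/72}\le\frac{\alpha}{4(i+1)^2}.$$

Summing over the stages proves validity.

Let $i$ be the first stage with $D_i\ge N$. Then $D_i\le2N$ and $i+1\le\log_2(4N/D_0)$. By Hoeffding's inequality, at least $5R_i/6$ block spaces lie within $\xi|A|/3$ of $A$, except with probability at most $e^{-R_i/72}\le\alpha$. Any one of these spaces, $B$, has $|B|\ge2|A|/3$, and differs from each of the others in at most $2\xi|A|/3\le\xi|B|$ entities. The rule therefore stops by stage $i$. ∎

**Proof of Theorem 4.2.** Use the example of Section 3.3 with $x=0$ and ties favoring $b$. Denote its law by $\mathsf P_\mu$. Then $\widehat A_j=\{o,a\}$ if $Z_j>0$, and $\widehat A_j=\{o,b\}$ otherwise.

Set $\mu=\sqrt{5/D_0}\le1/2$ and $\nu=\alpha\mu$. Since $\mathsf P_\mu(Z_j\le0)\le e^{-j\mu^2/2}$, we have $N^*\le D_0$ under $\mathsf P_\mu$. The condition on $D_0$ gives $w\nu\ge4/D_0$, so $\{o,a\}$ is inaccurate under both $\mathsf P_{-\nu}$ and $\mathsf P_{-\mu}$. If $H$ is the event that the rule reports $\{o,a\}$ by day $n$, then

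$$\mathsf P_\mu(H)\ge1/2,\qquad\mathsf P_{-\mu}(H)\le\alpha,\qquad\mathsf P_{-\nu}(H)\le\alpha .$$

The Kullback–Leibler divergence between one day under $\mathsf P_\mu$ and one day under $\mathsf P_{-\mu}$ is $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$. The data processing inequality gives

$$3n\mu^2\ge\tfrac12\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha),$$

which proves the first bound.

For the second, suppose that $\nu\sqrt n<1/30$. We claim that every possible sequence $\iota$ of values of $(\widehat A_1,\dots,\widehat A_n)$ satisfies

$$\mathsf P_\mu(\iota)\le4(1+\mu\sqrt n)\,\mathsf P_{-\nu}(\iota). \tag{D.2}$$

For a walk of length $j$, the likelihood ratio of $\mathsf P_\mu$ to $\mathsf P_{-\nu}$ is

$$\Bigl(\frac{1-\mu^2}{1-\nu^2}\Bigr)^{j/2}\Bigl\{\frac{(1+\mu)(1+\nu)}{(1-\mu)(1-\nu)}\Bigr\}^{Z_j/2}.$$

This is at most one when $Z_j\le0$, which proves (D.2) if $\iota$ ends in $\{o,b\}$.

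Otherwise, $\iota$ determines the last time $j\in\{0,\dots,n-1\}$ with $Z_j\le0$, and necessarily $Z_j=0$. The likelihood ratio up to time $j$ is at most one. By the Markov property and the ballot theorem, the remaining $m=n-j$ steps contribute the factor

$$\mathsf P(Z_1>0,\dots,Z_m>0)=\mathsf EZ_m^+/m$$

under either law. We have $\mathsf E_\mu Z_m^+\le\sqrt m+\mu m$. Hölder's inequality and $\mathsf E_0Z_m^4\le3m^2$ give $\mathsf E_0Z_m^+\ge\sqrt{m/12}$. A monotone coupling of the steps then gives

$$\mathsf E_{-\nu}Z_m^+\ge\sqrt{m/12}-\nu m\ge\sqrt m/4 .$$

Taking the ratio proves (D.2).

For a rule that uses only the cumulative activity spaces, possibly with independent randomization, (D.2) implies

$$\tfrac12\le\mathsf P_\mu(H)\le4\alpha+4\nu\sqrt n<\tfrac14+\tfrac2{15},$$

a contradiction. Hence $n\ge(30\nu)^{-2}=D_0/(4500\alpha^2)$. ∎
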